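# The Price of Spectral Bias: Matching Lower Bounds for Logarithmic Spectral Statistics, with Applications to the GHOST Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sample covariance matrix of $n$ i.i.d. vectors in dimension $p=O(n)$, assuming only that the population covariance is bounded in norm. For the test function $\log(1+x/t)$, with $t>0$ fixed, we prove that the variance of the linear spectral statistic has the same order as its bias from the Marčenko–Pastur centering. This holds up to an additive constant and a tail term that vanishes when squared norms are $O(n)$. The common order is an explicit fourth order quantity.

Two obstructions follow. When the normalized squared norms are uniformly integrable, failure of the Marčenko–Pastur law forces one of these statistics to have variance at least of order $n$ along a subsequence. Also, no population gives these statistics a nondegenerate limit at a diverging scale around the Marčenko–Pastur centering.

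As an application, we show that their variance is $o(\sqrt n)$ in the GHOST class of Yin and Zhou. Every order $n^\theta$ with $0<\theta<1/2$ occurs in that class, even when the GHOST correction is asymptotically zero. The general GHOST central limit theorem therefore needs an additional hypothesis.

## 1. Introduction

For independent component populations, linear spectral statistics (LSS) of a sample covariance matrix lie within $O_P(1)$ of their Marčenko–Pastur (M–P) values (Bai and Silverstein, 2004). The first order law survives under much weaker assumptions (Bai and Zhou, 2008). In scale mixtures it can fail, and the fluctuations are then of order $\sqrt n$ (Li and Yao, 2018).

Yin and Zhou (2026), cited below as [YZ], study the region between these regimes. Their GHOST framework describes the corrections through a fourth order kernel $\Gamma_n$. In their blockwise model the fluctuation scale changes before the spectral limit does. Their Remark 3.1 proposes a rescaled theory in general and leaves its normalization model dependent.

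This paper asks how far such a theory can go. Could some population leave the M–P class and keep small fluctuations? Can a nonclassical normalization be combined with the M–P centering? What determines the scale? We answer these questions for the test functions $\ell_t(x)=\log(1+x/t)$.

The first result is a finite sample comparison. Let $L_n$ denote the LSS centered at its M–P value. For bounded covariance, $p=O(n)$ and $\|r_1\|^2=O(n)$, it reads
$$
1+\operatorname{Var}L_n(\ell_t)\ \asymp\ 1+|\mathrm E L_n(\ell_t)|\ \asymp\ 1+\frac{\operatorname{Var}(r_1^\top\Pi r_1)}{n}+\frac{\mathrm E(r_1^\top r_2)^4}{n^2},
$$
where $\Pi$ is the M–P equivalent of the resolvent at $-t$. No concentration of quadratic forms is assumed, and the M–P law need not hold. A tail term removes the restriction on $\|r_1\|$.

The second result gives negative answers to the first two questions. Under uniform integrability of $\|r_1\|^2/n$, the order of the two thresholds in [YZ] cannot be reversed. Moreover, whenever the standard deviation of $L_n(\ell_t)$ diverges, the bias is at least of the order of its square.

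The third result concerns the GHOST class itself. The last term of the display is invisible to the correction formulas of [YZ], and we construct GHOST populations in which it dominates. For tightness of $L_n(\ell_t)$, the critical exponent in their stability condition is $1$ rather than $3/2$.

Several earlier works are close to ours. Yaskov (2016) uses a strict Jensen inequality to deduce concentration of quadratic forms from M–P convergence. Xie (2026) obtains finite sample converses from concavity of log-determinants. Both concern first order behavior. Chatterjee (2019) gives fluctuation lower bounds for log-determinants built from independent entries, and Lytova (2018) obtains diverging variances in a tensor model. Li, Pan, Xie and Zhou (2024) find a variance term quadratic in the fourth moment for heavy tailed correlation matrices; it is an instance of our last term. To our knowledge, the comparison of variance with bias for arbitrary populations is new. We do not determine sharp constants or limit laws.

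Section 2 gives the setting and Section 3 the main results. Section 4 treats blockwise populations, and Section 5 treats sphericity and the GHOST class. The longer proofs are in the Supplementary Material below. Statement numbers in [YZ] refer to the version of May 2026.

## 2. General model and assumptions

### 2.1. Model description

Let $r_1,\dots,r_n$ be i.i.d. in $\mathbb R^p$, and put
$$
\Sigma=\mathrm E\,r_1r_1^\top,\qquad S_n=\frac1n\sum_{j=1}^n r_jr_j^\top .
$$
Let $c_n=p/n$, let $H_n$ be the spectral distribution of $\Sigma$, and let $F^{c_n,H_n}$ be the corresponding M–P law. Define
$$
L_n(f)=\operatorname{tr}f(S_n)-p\int f\,dF^{c_n,H_n}.
$$

**Condition A.** For a fixed $M\ge1$, we have $n\ge2$, $p\le Mn$ and $\|\Sigma\|\le M$.

**Condition B.** Condition A holds, $\mathrm Er_1=0$, $c_n\to c\in(0,\infty)$, and $H_n\to H\neq\delta_0$ weakly.

Let $\underline m_n^0$ be the Stieltjes transform of the probability measure $(1-c_n)\delta_0+c_nF^{c_n,H_n}$. Set
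$$
b=t\,\underline m_n^0(-t),\qquad \Pi=(tI+b\Sigma)^{-1},\qquad a=n^{-1}\operatorname{tr}\Sigma\Pi .
$$
In this notation the M–P equations are
$$
b=\frac1{1+a},\qquad p\int\frac{dF^{c_n,H_n}(\lambda)}{\lambda+t}=\operatorname{tr}\Pi. \tag{2.1}
$$

### 2.2. The fluctuation scale

Fix $t>0$ and a constant $K\ge K_0:=(t+M)(1+2M^2/t)$. Let $\hat r_j=r_j\mathbf 1\{\|r_j\|^2\le Kn\}$. The *energy*, *overlap* and *tail* terms are
$$
\mathcal E=\frac{\operatorname{Var}(\hat r_1^\top\Pi\hat r_1)}n,\qquad
\Lambda=\frac{\mathrm E(\hat r_1^\top\hat r_2)^4}{n^2},\qquad
\tau=\mathrm E\|r_1-\hat r_1\|^2 .
$$
Put
$$
\Theta=\Theta_n(t)=1+\mathcal E+\Lambda+\tau .
$$
If $\|r_1\|^2=O(n)$, we take $K$ large enough that $\tau=0$.

### 2.3. The GHOST conditions

Let $\kappa$ be the fourth cumulant tensor of $r_1$. Write
$$
\Gamma_n(A,B)=\sum a_{ij}b_{kl}\kappa_{ijkl},\qquad \gamma_n=\Gamma_n(I,I),\qquad Q(A)=r_1^\top Ar_1-\operatorname{tr}A\Sigma .
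$$
For a random matrix $A$, let $\|A\|_{\rm bil}=\sup\mathrm E|v^\top Aw|$, the supremum being over deterministic real unit vectors. The GHOST class is defined by Condition B and Conditions 2.4–2.6 of [YZ], which are as follows.

- **(G4)** $\mathrm E|\Gamma_n(A,B)|=o(p^{3/2})\|A\|_{\rm bil}$ for random matrices $A,B$ of uniformly bounded norm.
- **(G5)** For each integer $q\ge2$ there are $C_q$ and $\Delta_n\downarrow0$ such that, for deterministic real $A$,
$$\mathrm E|Q(A)|^q\le C_q\big(n\Delta_n\|\Sigma^{1/2}A\Sigma^{1/2}\|\big)^{q-2}\operatorname{Var}Q(A).$$
- **(G6)** For all $\delta,L>0$ and large $n$, with probability at least $1-n^{-L}$ the spectrum of $S_n$ is within $\delta$ of
$$\big[\liminf\lambda_{\min}(\Sigma)\,(1-\sqrt c)_+^2,\ \limsup\|\Sigma\|\,(1+\sqrt c)^2\big].$$

These three conditions are used only in Theorem 5.2.

## 3. Main results under the general framework

### 3.1. Bias and variance

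**Theorem 3.1.** There is $C=C(M,t,K)$ such that every population satisfying Condition A has the following properties.

(a) $C^{-1}\Theta-C\le-\mathrm EL_n(\ell_t)\le C\Theta$.

(b) $C^{-1}\Theta\le1+\tau+\operatorname{Var}L_n(\ell_t)\le C\Theta$.

(c) If $\Theta\ge C(1+\tau)$, then $\inf_{m\in\mathbb R}\Pr\big(|L_n(\ell_t)-m|\ge C^{-1}\sqrt\Theta\big)\ge C^{-1}$.

In particular,
$$
1+|\mathrm EL_n(\ell_t)|\asymp1+\tau+\operatorname{Var}L_n(\ell_t).
$$
Part (c) shows that the lower bound is not caused by rare events.

### 3.2. The order of the two thresholds

**Corollary 3.2.** Assume Condition B and that $\|r_1\|^2/n$ is uniformly integrable. The empirical spectral distribution $F^{S_n}$ converges weakly in probability to $F^{c,H}$ if and only if $\operatorname{Var}L_n(\ell_t)=o(n)$ for every $t>0$. When $\Sigma=I$, one value of $t$ suffices.

Uniform integrability cannot be dropped. Let $r_1=ng$ with probability $n^{-2}$, where $g$ is standard Gaussian, and let $r_1=0$ otherwise. Then $\Sigma=I$ and the variances are $O(n^{-1}\log^2n)$ by (A.2) below, while $F^{S_n}\to\delta_0$.

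### 3.3. Nonclassical normalizations

**Theorem 3.3.** Assume Condition A, and let $0<\varrho_n\to0$.

(a) If $\varrho_nL_n(\ell_t)$ is tight, its variance tends to zero.

(b) Let $J$ be a compact interval that contains the support of $F^{c_n,H_n}$ and, with probability tending to one, the spectrum of $S_n$. Set $L_n=0$ when the spectrum leaves $J$. Let $U\subset\mathbb C$ be a bounded convex open neighborhood of $J$. If $\varrho_nL_n(f)$ is tight for every $f$ holomorphic on $U$, then, for each such $f$, all its subsequential limit laws are point masses.

A nondegenerate theory at a diverging scale, covering all analytic test functions, must therefore change the centering. The theorem does not exclude limit laws after such a change.

## 4. Blockwise realizations

Let $r_1=D^{1/2}w$, where $w$ has independent symmetric sign coordinates and $D$ is an independent random diagonal matrix with $0\preceq D\preceq5I$. Then $\Sigma=\mathrm ED$ and $\tau=0$. Khintchine's inequality gives $\Lambda=O(1)$. Since $\Pi$ is diagonal,
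$$
\Theta\asymp1+n^{-1}\operatorname{Var}\operatorname{tr}(D\Pi). \tag{4.1}
$$

### 4.1. The mixed radial model

Take two equal blocks, on which $D$ has independent values $1\pm p^{-\delta/2}$ with equal probabilities, where $0<\delta<1$. This population satisfies the hypotheses of Theorem 4.1 of [YZ], whose normalization is $\varrho_n=p^{-(1-\delta)/2}$.

By (4.1), $\Theta\asymp p^{1-\delta}$. So $\varrho_n$ is the correct normalization for the standard deviation, but $\varrho_nL_n(\ell_t)\to-\infty$ in probability. Theorem 3.3 shows that this difficulty cannot be avoided by choosing another population.

### 4.2. A continuum of scales in one population

Let $\underline m$ be the limit of $\underline m_n^0$.

**Proposition 4.1.** For all $c,\alpha>0$ there is a sequence of populations satisfying Condition B and the M–P law, with $H$ the arcsine law on $[2,4]$, such that for every $t>0$,
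$$
1+\operatorname{Var}L_n(\ell_t)=n^{\theta(t)+o(1)},\qquad
\theta(t)=\Big(1-2\alpha\operatorname{arcosh}\big(3+1/\underline m(-t)\big)\Big)_+ .
$$

*Proof.* Use $k=\lfloor\alpha\log n\rfloor$ equal blocks, with $p=k\lfloor cn/k\rfloor$. Let $\xi_j=\cos((2j-1)\pi/2k)$ be the zeros of the Chebyshev polynomial $T_k$. With one symmetric random sign $\epsilon$, give $D$ the value
$$
3+\xi_j+\epsilon(-1)^{j-1}(1-\xi_j^2)^{1/2}
$$
on block $j$. Partial fractions give
$$
\frac1{T_k(z)}=\frac1k\sum_{j=1}^k\frac{(-1)^{j-1}(1-\xi_j^2)^{1/2}}{z-\xi_j}.
$$
Evaluating at $z=-3-t/b$ yields $\operatorname{Var}\operatorname{tr}(D\Pi)=p^2b^{-2}\,T_k(3+t/b)^{-2}$. The formula follows from $T_k(z)=\cosh(k\operatorname{arcosh}z)$ for $z>1$, together with (4.1) and Theorem 3.1. Since $\theta(t)<1$, Corollary 3.2 gives the M–P law. ∎

For small $\alpha$, the values of $\theta(t)$ fill an interval. Even within one population, the normalization can therefore depend polynomially on the test function.

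## 5. Sphericity and the GHOST framework

### 5.1. Reduction to two scalars

Under sphericity, the corrections in [YZ] reduce to multiples of $\gamma_n/n$. The actual scale involves a second scalar, $\|\kappa\|_F^2=\sum\kappa_{ijkl}^2$.

**Theorem 5.1.** Assume Condition A, $\mathrm Er_1=0$, $\Sigma=I$ and $\|r_1\|^2\le Kn$. Then
$$
1+\operatorname{Var}L_n(\ell_1)\asymp1+\frac{|\gamma_n|}n+\frac{\|\kappa\|_F^2}{n^2}.
$$
For every $f\in C_c^\infty(\mathbb R)$,
$$
|\mathrm EL_n(f)|+\operatorname{Var}L_n(f)\le C(f,M,K)\big(1+\operatorname{Var}L_n(\ell_1)\big).
$$

In this setting, a diverging bias in any smooth statistic forces a variance at least as large, up to a constant, in $\log\det(I+S_n)$.

### 5.2. The range of the GHOST class

**Theorem 5.2.** Fix $t>0$.

(a) Under Condition B, (G4) and (G6), the mean and variance of $L_n(\ell_t)$ are $o(\sqrt n)$. If $o(p^{3/2})$ in (G4) is replaced by $O(p)$, they are $O(1)$. Sphericity is not required here.

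(b) For every $c>0$ and $\theta\in(0,1/2)$, there is a GHOST sequence with $\Sigma=I$ and $\gamma_n=o(n)$ such that
$$
-\mathrm EL_n(\ell_t)\asymp\operatorname{Var}L_n(\ell_t)\asymp n^\theta .
$$
No deterministic centering makes $L_n(\ell_t)$ tight. This sequence satisfies (G4) with $O(n^{1+\theta}\log^2n)$ in place of $o(p^{3/2})$.

For the sequence in (b), Theorem 3.2 of [YZ] asserts the same limit law as for Gaussian data. That theorem therefore fails as stated. Lowering the exponent $3/2$ in (G4) to any number greater than $1$ does not repair it.

# Supplementary Material

The proofs use several known devices. The interpolation in Lemma A.2 is a Lindeberg type replacement. The weighted Cauchy–Schwarz step in Lemma A.4 adapts the usual uniqueness proof for M–P equations (Silverstein, 1995). The tensor identity in Lemma A.1 is the one behind the Welch (1974) bounds. The variance decomposition is that of Hoeffding and of Efron and Stein (1981).

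## A. Preliminary resolvent relations

Put $x_j=r_j/\sqrt n$ and $F=\operatorname{tr}\ell_t(S_n)$. Let $x,y$ be further independent copies of $x_1$. We write $\mathrm E_x$ for averaging over $x$ alone, and $\|\cdot\|_2$ for the $L^2$ norm of a function of $x$.

Until Section B.4, assume $\|x\|^2\le K$. Then
$$
\tau=0,\qquad \mathcal E=n\mathrm E|x^\top\Pi x-a|^2,\qquad \Lambda=n^2\mathrm E(x^\top y)^4 .
$$
For use in Theorem 5.1, this section allows $t\in\mathbb C\setminus(-\infty,0]$. Write $t=s^2$ with $\sigma=\operatorname{Re}s>0$. Implicit constants depend only on $M,K,t$. In this section they grow at most polynomially in $|s|+1/\sigma$.

The number $b/s$ is an average of $(s+\lambda/s)^{-1}$ over $\lambda\ge0$, so it has positive real part. Suppose $A=tI+P+wb\Sigma$, with $P\succeq0$ real and $w\ge0$. The Hermitian part of $A/s$ is then at least $\sigma I$. Hence
$$
\|A^{-1}\|\le\sigma^{-2},\qquad \operatorname{Re}\big[s(1+v^\top A^{-1}v)\big]\ge\sigma\quad(v\in\mathbb R^p). \tag{A.1}
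$$
The half-plane $\{q:\operatorname{Re}[s(1+q)]\ge\sigma\}$ also contains averages of these quadratic forms, including $a$. On it, $|1+q|^{-1}\le|s|/\sigma$ and the principal logarithm $\log(1+q)$ is holomorphic.

We use the Efron–Stein inequality in the following form. If $X$ is a function of independent variables and $X_j$ does not depend on the $j$th one, then
$$
\operatorname{Var}X\le\sum_j\mathrm E|X-X_j|^2. \tag{A.2}
$$

**Lemma A.1.** For deterministic $B$,
$$
\mathrm E_y|x^\top By|^2\lesssim\|B\|^2/n,\qquad \mathrm E|x^\top By|^4\le\|B\|^4\Lambda/n^2. \tag{A.3}
$$
If $B$ is real symmetric and $B\succeq\alpha I$ with $\alpha>0$, then $\mathrm E(x^\top By)^4\ge\alpha^4\Lambda/n^2$.

*Proof.* The first bound follows from $\mathrm Eyy^\top=\Sigma/n$. For the others, let $T=\mathrm Ex^{\otimes4}$. Then $\|T\|_F^2=\Lambda/n^2$ and
$$
\mathrm E|x^\top By|^4=T^\top(B\otimes B\otimes\bar B\otimes\bar B)\,T. \qquad∎
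$$

We record one consequence. Suppose $G$ is independent of $y$, $\|G\|\lesssim1$, and $(\xi,y,G)$ is independent of $x$. By Cauchy–Schwarz and two uses of the first bound in (A.3),
$$
\big\|n\mathrm E[\xi\,(x^\top By)(y^\top Gx)\mid x]\big\|_2^2
\lesssim n\mathrm E|\xi|^2|x^\top By|^2\lesssim\|B\|^2\,\mathrm E|\xi|^2. \tag{A.4}
$$

For $0\le k\le n-1$, define
$$
G_k=\Big(tI+\sum_{j\le k}x_jx_j^\top+\frac{n-1-k}n\,b\Sigma\Big)^{-1},\qquad
q_k=x^\top G_kx,\qquad e_k=\mathrm E|q_k-a|^2 .
$$

**Lemma A.2.** Let $\psi(q)=b(q-a)-\log(1+q)+\log(1+a)$. Then
$$
-\mathrm EL_n(\ell_t)=\sum_{k=0}^{n-1}\mathrm E\psi(q_k)+O(1). \tag{A.5}
$$
This identity does not require $\|x\|^2\le K$.

*Proof.* Let $t>0$ first. We have the standard formula
$$
\Phi:=p\int\ell_t\,dF^{c_n,H_n}=\log\det(I+b\Sigma/t)+n(b-1-\log b). \tag{A.6}
$$
Indeed, by (2.1) the right side is stationary in $b$. Both sides therefore have derivative $\operatorname{tr}\Pi-p/t$ in $t$, and both vanish as $t\to\infty$.

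Pass from $tI+b\Sigma$ to $tI+S_n$ by replacing one summand $b\Sigma/n$ at a time with $x_{k+1}x_{k+1}^\top$. Since $b-1=-ab$, the determinant lemma gives
$$
L_n(\ell_t)=\sum_{k=0}^{n-1}\Big[\log(1+x_{k+1}^\top G_kx_{k+1})-\log(1+a)+ab-\frac bn\int_0^1\operatorname{tr}\big\{(G_k^{-1}+vb\Sigma/n)^{-1}\Sigma\big\}\,dv\Big].
$$
This extends to complex $t$ by analyticity. By the resolvent identity, the subtracted integral term equals $bn^{-1}\operatorname{tr}G_k\Sigma+O(1/n)$. Its expectation is $b\,\mathrm Eq_k+O(1/n)$. ∎

Now fix $k$ and put
$$
R=\mathrm EG_k,\qquad u(x)=x^\top Rx,\qquad \beta(x)=\frac1{1+u(x)},
$$
$$
Z=\Big(tI+k\,\mathrm E[\beta(y)yy^\top]+\frac{n-k}n\,b\Sigma\Big)R-I. \tag{A.7}
$$

**Lemma A.3.** We have $\mathrm E|q_k-u(x)|^2\lesssim\Lambda/n$. For deterministic $B$,
$$
\|x^\top BZx\|_2^2\lesssim\|B\|^2(1+\Lambda)/n .
$$

*Proof.* For $k=0$, we have $q_0=u$ and $Z=b\Sigma R/n$. Let $k\ge1$, and put
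$$
G'=(G_k^{-1}-x_kx_k^\top)^{-1},\qquad \beta'=(1+x_k^\top G'x_k)^{-1}.
$$
Then
$$
G_k=G'-\beta'G'x_kx_k^\top G',\qquad x_k^\top G_k=\beta'x_k^\top G'. \tag{A.8}
$$
Apply (A.2) conditionally on $x$, and then (A.3). This gives
$$
\mathrm E|q_k-u(x)|^2\lesssim k\,\mathrm E|x^\top G'x_k|^4\lesssim\Lambda/n .
$$
The same argument applies to $G'$ and $R'=\mathrm EG'$. Testing (A.8) on unit vectors shows $\|R-R'\|\lesssim1/n$. Consequently,
$$
\mathrm E|\beta(x_k)-\beta'|^2\lesssim(1+\Lambda)/n .
$$

Expand $I=\mathrm E[G_k^{-1}G_k]$ using exchangeability and (A.8). We obtain
$$
Z=k\,\mathrm E[(\beta(x_k)-\beta')x_kx_k^\top G']+k\,\mathrm E[\beta(y)yy^\top](R-R')+\frac bn\Sigma R .
$$
The last two terms have norm $O(1/n)$. The first is handled by (A.4). ∎

Let $\tilde\beta=b$ or, when $t>0$, let $\tilde\beta$ be any number in $(0,1]$. Put
$$
\tilde b=\frac kn\tilde\beta+\frac{n-k}nb,\qquad \tilde\Pi=(tI+\tilde b\Sigma)^{-1}.
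$$
Multiplying (A.7) by $\tilde\Pi$ gives
$$
u(x)-x^\top\tilde\Pi x=k\,\mathrm E_y\big[(\tilde\beta-\beta(y))(x^\top\tilde\Pi y)(y^\top Rx)\big]+x^\top\tilde\Pi Zx. \tag{A.9}
$$
By (A.4) and Lemma A.3,
$$
\|u-x^\top\tilde\Pi x\|_2^2\lesssim\|\tilde\beta-\beta\|_2^2+(1+\Lambda)/n. \tag{A.10}
$$

**Lemma A.4.** Uniformly in $k$, $e_k\lesssim\Theta/n$.

*Proof.* Let $d=u-a$ and $d_0(x)=x^\top\Pi x-a$. By Lemma A.3, it suffices to bound $\|d\|_2^2$. Since $b-\beta=b\beta d$, (A.9) with $\tilde\beta=b$ reads
$$
d=d_0+\mathcal Td+x^\top\Pi Zx,\qquad
\mathcal Td(x)=k\,\mathrm E_y\big[b\beta(y)d(y)(x^\top\Pi y)(y^\top Rx)\big]. \tag{A.11}
$$
Introduce the weights
$$
\rho(x)=\operatorname{Re}[s(1+u(x))],\qquad \rho_0=\operatorname{Re}[s(1+a)].
$$
Both lie in $[\sigma,\rho_*]$ for a constant $\rho_*\lesssim1$. Also,
$$
\operatorname{Re}(\bar s\beta)=\rho|\beta|^2,\qquad \operatorname{Re}(\bar sb)=\rho_0|b|^2,\qquad \operatorname{Re}(\bar st)>0 .
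$$

Multiply (A.7) on the left by $\bar s(Rx)^*$ and on the right by $x$. Take real parts and discard nonnegative terms. With $\zeta(x)=|x^\top R^*Zx|$ and $\varepsilon=\sigma/(2\rho_*)$, this gives
$$
k\,\mathrm E_y\big[\rho(y)|\beta(y)|^2|y^\top Rx|^2\big]\le\rho(x)-\sigma+|s|\zeta(x)\le(1-\varepsilon)\rho(x)+C\zeta(x)^2. \tag{A.12}
$$
The same operation on $(tI+b\Sigma)\Pi=I$ gives
$$
n|b|^2\,\mathrm E_x|x^\top\Pi y|^2\le\frac{\rho_0-\sigma+|s||d_0(y)|}{\rho_0}\le1+C|d_0(y)|^2. \tag{A.13}
$$

Write $\|d\|_\rho^2=\mathrm E(|d|^2/\rho)$, and set
$$
h(x)=n|b|^2\,\mathrm E_y\big[|x^\top\Pi y|^2\,|d(y)|^2/\rho(y)\big].
$$
Both $d$ and $h$ are bounded. By Cauchy–Schwarz, $|\mathcal Td(x)|^2$ is at most $h(x)$ times the left side of (A.12). Using (A.12), then (A.13) and Lemma A.3,
$$
\|\mathcal Td\|_\rho^2\le(1-\varepsilon)\mathrm Eh+C\mathrm E\zeta^2\le(1-\varepsilon)\|d\|_\rho^2+C\Theta/n .
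$$
Thus (A.11) gives $\|d\|_\rho\le\sqrt{1-\varepsilon}\,\|d\|_\rho+C\sqrt{\Theta/n}$, which proves the lemma. ∎

We have $\psi(a)=\psi'(a)=0$ and $\psi''(q)=(1+q)^{-2}$, so $|\psi(q_k)|\lesssim|q_k-a|^2$. Also, (A.2) and the determinant lemma give
$$
\operatorname{Var}F\le n\mathrm E|\log(1+q_{n-1})-\log(1+a)|^2\lesssim ne_{n-1}.
$$
Lemmas A.2 and A.4 therefore yield the upper bounds
$$
|\mathrm EL_n(\ell_t)|+\operatorname{Var}L_n(\ell_t)\lesssim\Theta. \tag{A.14}
$$

## B. Proof of Theorem 3.1

From now on $t>0$, so $0<b\le1$. The lower bounds rest on the fact that the interaction between two observations has a fixed sign.

**Lemma B.1.** Let $G\succ0$ be independent of $x,y$, with $\|G\|\le1/t$ and $\mathrm EG^{-1}\preceq(t+M)I$. Suppose $\eta\asymp(x^\top Gy)^2$ pointwise, and let $h=\mathrm E[\eta\mid x,y]$. Then
$$
\mathrm Eh^2\gtrsim\Lambda/n^2,\qquad 0\le\mathrm E_xh,\ \mathrm E_yh\lesssim1/n .
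$$

*Proof.* Jensen's inequality gives $h\gtrsim(x^\top(\mathrm EG)y)^2$. Operator convexity of the inverse gives $\mathrm EG\succeq(t+M)^{-1}I$. Now apply Lemma A.1. ∎

### B.1. The lower bound for the bias

Let $k\ge n/4$. By (A.8),
$$
\mathrm E[q_k\mid x,x_k=y]=x^\top R'x-h(x,y),
$$
where $h$ is as in Lemma B.1. Given $x$, the variance of $q_k$ is at least the sum of the variances of its projections on $x_1,\dots,x_k$. Hence
$$
e_k\ge k\big(\mathrm Eh^2-\mathrm E(\mathrm E_yh)^2\big),
$$
and so $\Lambda\lesssim1+ne_k$.

Next use (A.10) with $\tilde\beta=b$. Since $\|b-\beta\|_2^2\le\|u-a\|_2^2\le e_k$, it gives $\mathcal E\lesssim ne_k+1+\Lambda$. Thus $\Theta\lesssim1+ne_k$ for at least $n/2$ values of $k$.

The $q_k$ are nonnegative and bounded, so $\psi(q_k)\gtrsim(q_k-a)^2$. Lemma A.2 and (A.14) now prove (a).

### B.2. The lower bound for the variance

Let $v_m$ be the total variance of the Hoeffding components of $F$ of order $m$, and let $\nabla_j=I-\mathrm E_{x_j}$. Orthogonality and symmetry give $\operatorname{Var}F=\sum_{m\ge1}v_m$ and
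$$
n\mathrm E(\nabla_1F)^2=\sum mv_m,\qquad n(n-1)\mathrm E(\nabla_1\nabla_2F)^2=\sum m(m-1)v_m,
$$
$$
v_2=\binom n2\mathrm E\big(\nabla_1\nabla_2\mathrm E[F\mid x_1,x_2]\big)^2 .
$$

Put $G=(tI+\sum_{j\ge3}x_jx_j^\top)^{-1}$. The rank two determinant formula gives
$$
F=-\log\det(tG)+\log(1+x_1^\top Gx_1)+\log(1+x_2^\top Gx_2)-\eta,
$$
$$
\eta=-\log\Big(1-\frac{(x_1^\top Gx_2)^2}{(1+x_1^\top Gx_1)(1+x_2^\top Gx_2)}\Big).
$$
The fraction is at most $K^2/(t+K)^2<1$, so $\eta\asymp(x_1^\top Gx_2)^2$. Moreover, $\nabla_1\nabla_2F=-\nabla_1\nabla_2\eta$.

For $h=\mathrm E[\eta\mid x_1,x_2]$, we have $\mathrm E(\nabla_1\nabla_2h)^2\ge\mathrm Eh^2-2\mathrm E(\mathrm E_{x_2}h)^2$. Lemma B.1 therefore gives
$$
\Lambda\lesssim1+v_2\le1+\operatorname{Var}F. \tag{B.1}
$$
By (A.3), $\sum m(m-1)v_m\le n^2\mathrm E\eta^2\lesssim\Lambda$. Together with (B.1), this reverses the Efron–Stein inequality:
$$
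n\mathrm E\operatorname{Var}_x\log(1+q_{n-1})=\sum mv_m\le\operatorname{Var}F+C\Lambda\lesssim1+\operatorname{Var}F. \tag{B.2}
$$

It remains to bound $\mathcal E$. Take $k=n-1$ and set $\delta^2=\operatorname{Var}u+(1+\Lambda)/n$. By Jensen's inequality and boundedness of $q_{n-1}$,
$$
\operatorname{Var}u\le\mathrm E\operatorname{Var}_xq_{n-1}\lesssim\mathrm E\operatorname{Var}_x\log(1+q_{n-1}).
$$
Hence $n\delta^2\lesssim1+\operatorname{Var}F$, by (B.1) and (B.2).

Choose $\tilde\beta=(1+\mathrm Eu)^{-1}$ in (A.10). Then $\|u-x^\top\tilde\Pi x\|_2\lesssim\delta$ and $\tilde b=\tilde\beta+O(1/n)$. Consider
$$
\chi(w)=w+n^{-1}\operatorname{tr}\big[w\Sigma(tI+w\Sigma)^{-1}\big],\qquad w\ge0. \tag{B.3}
$$
It satisfies $\chi(b)=1$ and $\chi'\ge1$. Also,
$$
\chi(\tilde b)=\tilde b\,(1+\mathrm Ex^\top\tilde\Pi x)=1+O(\delta).
$$
It follows that $|\tilde b-b|\lesssim\delta$, and then $\|u-x^\top\Pi x\|_2\lesssim\delta$. Therefore $\mathcal E\lesssim n\delta^2\lesssim1+\operatorname{Var}F$. With (B.1) and (A.14), this proves (b).

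### B.3. Anticoncentration

Let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$. For martingale differences $Y_j$ in a Hilbert space, the Burkholder–Rosenthal inequality (Pinelis, 1994) states that
$$
\mathrm E\Big\|\sum Y_j\Big\|^4\lesssim\mathrm E\Big(\sum\mathbb E_{j-1}\|Y_j\|^2\Big)^2+\sum\mathrm E\|Y_j\|^4. \tag{B.4}
$$

Keep $k=n-1$, and regard $q_{n-1}-u$ as a random element of $L^2(x)$. Deleting $x_j$ changes $q_{n-1}$ by at most $(x^\top G'x_j)^2$, where $G'$ is the resolvent without $x_j$. By (A.3), the squared $L^2(x)$ norm of this change is $O(1/n)$. Its average over $x_j$ is $O(\Lambda/n^2)$, uniformly in the other observations. The martingale differences thus satisfy
$$
\|Y_j\|_2^2\lesssim1/n,\qquad \mathbb E_{j-1}\|Y_j\|_2^2\lesssim\Lambda/n^2 .
$$
By (B.4) and Lemma A.4, the variable $W=\|q_{n-1}-a\|_2^2$ satisfies $\mathrm EW^2\lesssim\Theta^2/n^2$.

The differences $D_j=(\mathbb E_j-\mathbb E_{j-1})F$ are bounded. They satisfy $\mathbb E_{j-1}D_j^2\le\mathbb E_{j-1}W_j$, where $W_j$ is the copy of $W$ that omits $x_j$. A second use of (B.4) gives
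$$
\mathrm E(F-\mathrm EF)^4\lesssim n^2\mathrm EW^2+\operatorname{Var}F\lesssim\Theta^2 .
$$
When $\Theta$ exceeds a large constant, (b) gives $\operatorname{Var}F\gtrsim\Theta$. Let $F'$ be an independent copy of $F$. The Paley–Zygmund inequality for $(F-F')^2$ yields a constant $\varepsilon_0>0$ such that
$$
\Pr\big(|F-F'|\ge\varepsilon_0\sqrt\Theta\big)\ge\varepsilon_0. \tag{B.5}
$$
The triangle inequality gives (c).

### B.4. Removing the bound on the norm

Use hats for the population $\hat r_1$, with its own M–P equation and with $\hat\Theta=1+\hat{\mathcal E}+\Lambda$. Sections B.1–B.3 apply to it, since they never use centering. We have $\hat\Sigma\preceq\Sigma$ and $\operatorname{tr}(\Sigma-\hat\Sigma)=\tau$.

*The scale.* On $[0,1]$, the functions (B.3) for the two populations differ by at most $\tau/(nt)$. Hence $|b-\hat b|\le\tau/(nt)$. The matrix $B=\Pi-\hat\Pi$ therefore has norm $O(1)$ and trace norm $O(\tau)$. Thus
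$$
n\mathrm E(\hat x^\top B\hat x)^2\lesssim\operatorname{tr}(|B|\hat\Sigma)\lesssim\tau,
$$
which gives $\Theta\asymp\hat\Theta+\tau$.

*The variance.* Let $G$ and $\hat G$ be the two resolvents built from $n-1$ observations, so that $G\preceq\hat G$. By (A.2),
$$
\operatorname{Var}(F-\hat F)\le n\mathrm E\big[\log(1+x^\top Gx)-\log(1+\hat x^\top\hat G\hat x)\big]^2 .
$$
On $\{\|x\|^2>K\}$, the square is at most $\|x\|^2/t$. Elsewhere it is at most $(K/t)\,x^\top(\hat G-G)x$. Since $\mathrm E\operatorname{tr}(\hat G-G)\le\tau/t^2$, we get
$$
\operatorname{Var}(F-\hat F)\lesssim\tau .
$$
This proves (b). When $\Theta/(1+\tau)$ is large enough, Chebyshev's inequality transfers (B.5) from $\hat F$ to $F$, with a smaller constant. This proves (c).

*The bias.* We have $0\le\mathrm E(F-\hat F)\le\tau/t$. Along the segment from $\hat\Sigma$ to $\Sigma$, stationarity in $b$ shows that (A.6) has derivative $b\operatorname{tr}\Pi(\Sigma-\hat\Sigma)\in[0,\tau/t]$. Hence
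$$
|\mathrm EL_n(\ell_t)-\mathrm E\hat L_n(\ell_t)|\le\tau/t. \tag{B.6}
$$

Now apply (A.5) to the original population. On $[0,\infty)$, the function $\psi$ is convex and nonnegative. It equals $v-\log(1+v)$ with $v=b(q-a)$, so $\psi(q)\ge bq/8$ for $q\ge1+2a$. Since $a\le M^2/t$, on $\{\|x\|^2>K\}$ we have
$$
\mathrm E[q_k\mid x]\ge\frac{\|x\|^2}{t+M}\ge1+2a .
$$
Conditional Jensen gives $-\mathrm EL_n(\ell_t)\ge C^{-1}\tau-C$. Combining this with (B.6) and with (a) for $\hat r_1$ proves (a). ∎

## C. Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* Deleting one observation changes $F^{S_n}(\lambda)$ by at most $1/p$. By (A.2), weak convergence in probability to $F^{c,H}$ is therefore equivalent to weak convergence of $\mathrm EF^{S_n}$.

The measures $\mathrm EF^{S_n}$ have bounded first moments, so they are tight and integrate $\ell_t$ uniformly. The function $t\mapsto\int\ell_t\,d\nu$ determines $\nu$, because its derivative gives the Stieltjes transform. Finally, $F^{c_n,H_n}\to F^{c,H}$ with uniformly bounded supports. So the M–P law holds exactly when $\mathrm EL_n(\ell_t)=o(n)$ for all $t>0$. By Theorem 3.1, this implies that the variances are $o(n)$.

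Conversely, let $g(x)=\mathrm E[\log(1+q_{n-1})\mid x]$. Then $\mathrm Eg\le\log(1+M^2/t)$. The inequality $x^\top Gx\ge\|x\|^4/(x^\top G^{-1}x)$ and convexity of $v\mapsto\log(1+1/v)$ give
$$
g(x)\ge\log\big(1+\|x\|^2/(t+M)\big).
$$
Thus $g-\mathrm Eg\ge\log2$ on $\{\|x\|^2>K\}$, and
$$
\operatorname{Var}F\ge n\operatorname{Var}g\ge n(\log2)^2\Pr(\|x\|^2>K).
$$
If the variance is $o(n)$, uniform integrability gives $\tau=o(n)$. Theorem 3.1 then gives $\Theta=o(n)$ and $\mathrm EL_n(\ell_t)=o(n)$.

When $\Sigma=I$, the matrix $\Pi$ is scalar. Hence $\Theta_n(t)\asymp\Theta_n(t')$ for any two fixed parameters and a common $K$, and one parameter suffices. ∎

*Proof of Theorem 3.3.* Suppose $\varrho_n\Theta\to\infty$ along a subsequence. Theorem 3.1 and Chebyshev's inequality then give $\varrho_nL_n(\ell_t)\to-\infty$ in probability along it. Tightness therefore forces $\varrho_n\Theta=O(1)$, and
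$$
\operatorname{Var}(\varrho_nL_n(\ell_t))\lesssim\varrho_n^2\Theta\to0 .
$$
This proves (a).

For (b), take independent copies $L_n'$, with all variables on one probability space. The maps
$$
f\mapsto\varrho_n\big(L_n(f)-L_n'(f)\big)
$$
are continuous and linear from the Fréchet space of holomorphic functions on $U$ into $L^0$, with convergence in probability. Tightness says that they are pointwise bounded. They are therefore equicontinuous, by the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6).

These maps vanish on constants, and by (a) they tend to zero on $\ell_t$ for every $t>\sup_U|z|$. Expanding $\ell_t$ in powers of $1/t$ shows inductively that the closed span of these functions contains every monomial. By Runge's theorem it is the whole space. So the maps tend to zero at every $f$. Any limit variable thus equals an independent copy of itself almost surely, and is constant. ∎

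## D. Proof of Theorem 5.1

The moment–cumulant formula gives
$$
\operatorname{Var}\|r_1\|^2=2p+\gamma_n,\qquad \mathrm E(r_1^\top r_2)^4=3p(p+2)+6\gamma_n+\|\kappa\|_F^2 .
$$
Since $\Pi$ is scalar and $\gamma_n\ge-2p$, the first claim follows from Theorem 3.1.

For complex $t$, we have $\mathcal E=\|\Pi\|^2\operatorname{Var}\|r_1\|^2/n$ and $\sigma\ge|\operatorname{Im}t|/(2|s|)$. By (A.14), there is an absolute integer $m\ge1$ such that, for nonreal $z$ in any bounded set,
$$
|\mathrm EL_n(\ell_{-z})|+\operatorname{Var}L_n(\ell_{-z})\le C|\operatorname{Im}z|^{-m}\,\Theta_n(1).
$$
Let $\varphi$ be a smooth compactly supported cutoff equal to one near zero, and put
$$
\tilde f(\lambda+iv)=\varphi(v)\sum_{j\le m+1}f^{(j)}(\lambda)\frac{(iv)^j}{j!}.
$$
Its Laplacian is compactly supported and is $O(|v|^m)$. Green's formula gives $f(\lambda)=(2\pi)^{-1}\int\Delta\tilde f(z)\log|\lambda-z|\,d^2z$. Since $L_n$ annihilates constants,
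$$
L_n(f)=\frac1{2\pi}\int\Delta\tilde f(z)\operatorname{Re}L_n(\ell_{-z})\,d^2z .
$$
Taking expectations bounds the bias, and Minkowski's inequality bounds the variance. ∎

## E. Proof of Theorem 5.2

### E.1. The upper bound

Choose $K$ larger than the right endpoint in (G6). Since $\|x_1\|^2\le\|S_n\|$, the event $r_1\ne\hat r_1$ has probability $O(n^{-L})$ for every $L$. By (G4), $\mathrm E\|r_1\|^4=O(n^2)$. Hence
$$
\tau=o(1),\qquad \mathcal E\le n^{-1}\operatorname{Var}(r_1^\top\Pi r_1)+o(1)=n^{-1}\Gamma_n(\Pi,\Pi)+O(1). \tag{E.1}
$$
For the overlap term, take the random matrix $A=\hat r_1\hat r_1^\top/n$. It satisfies $\|A\|\le K$ and $\|A\|_{\rm bil}\le M/n$. Moreover,
$$
\Lambda\le\mathrm E(r_2^\top Ar_2)^2=3\mathrm E(\operatorname{tr}A\Sigma)^2+\mathrm E\Gamma_n(A,A).
$$
Thus (G4) gives $\Theta=o(\sqrt n)$, and its $O(p)$ version gives $\Theta=O(1)$. Theorem 3.1 proves (a).

### E.2. The construction

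For large $n$, set
$$
N=n/\log^2n,\qquad k=\lfloor n^\theta\log^4n\rfloor,\qquad m=p-k .
$$
Let $v\in\mathbb R^k$ equal $\pm\sqrt N$ times each coordinate vector with probability $1/(2N)$ for each sign, and let $v=0$ otherwise. With an independent $g\sim\mathcal N(0,I_m)$, define
$$
r_1=(v,\lambda g),\qquad \lambda^2=(p-\|v\|^2)/m .
$$
The Gaussian block gives up exactly the energy of a spike, in conditional mean.

The vector is centered and $\Sigma=I$. We have $|\lambda^2-1|\le N/m$ and $\omega:=\operatorname{Var}\lambda^2=k(N-k)/m^2$. Since $\|r_1\|^2-p=\lambda^2(\|g\|^2-m)$,
$$
\gamma_n=2m(1+\omega)-2p=O(k)=o(n).
$$

*Verification of (G4).* Let $P_1,P_2$ project onto the two blocks, and put $\mu=(N-k)/m$. For $\xi\in\mathbb R^p$,
$$
\mathrm E(\xi^\top r_1)^4-3\|\xi\|^4=N\sum_{i\le k}\xi_i^4-3\|P_1\xi\|^4-6\mu\|P_1\xi\|^2\|P_2\xi\|^2+3\omega\|P_2\xi\|^4 .
$$
The kernel $\Gamma_n$ depends only on the symmetric parts of its arguments, and symmetrizing increases neither norm in (G4). For symmetric $A,B$, polarization gives
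$$
\Gamma_n(A,B)=N\sum_{i\le k}a_{ii}b_{ii}-W_{11}-\mu(W_{12}+W_{21})+\omega W_{22},
$$
$$
W_{ij}=\operatorname{tr}(AP_i)\operatorname{tr}(BP_j)+2\operatorname{tr}(AP_iBP_j).
$$
If $\|B\|\le1$, an entrywise bound gives $\mathrm E|W_{ij}|\le3\operatorname{tr}(P_i)\operatorname{tr}(P_j)\|A\|_{\rm bil}$. Therefore
$$
\mathrm E|\Gamma_n(A,B)|\le(Nk+3k^2+6\mu km+3\omega m^2)\|A\|_{\rm bil}=O(n^{1+\theta}\log^2n)\,\|A\|_{\rm bil}.
$$

*Verification of (G5).* Given $v$, the variable $Q(A)$ is a polynomial of degree at most two in $g$. Its conditional mean is $O(N\|A\|)$, and its conditional variance is $O(n\|A\|^2)$. Gaussian hypercontractivity gives
$$
\mathrm E[|Q(A)|^q\mid v]\le C_q\,\mathrm E[Q(A)^2\mid v]^{q/2}\le C_q'(N\|A\|)^{q-2}\,\mathrm E[Q(A)^2\mid v].
$$
Averaging proves (G5) with $\Delta_n=\log^{-2}n$.

*Verification of (G6).* Fix $\varepsilon>0$. All estimates in this step fail with probability smaller than any power of $n$.

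The data matrix divided by $\sqrt n$ has a $k\times n$ top block $V$. The matrix $VV^\top$ is diagonal, with entries distributed as $\mathrm{Bin}(n,1/N)/\log^2n$. By Chernoff's bound, $V$ is within $\varepsilon$ of a matrix $O$ that has orthonormal rows and depends only on $V$.

We use the Gaussian bounds of Davidson and Szarek (2001). For an $l\times n$ standard Gaussian matrix, outside an event of probability $2e^{-w^2/2}$, the singular values are at most $\sqrt n+\sqrt l+w$ and, if $l\le n$, at least $\sqrt n-\sqrt l-w$.

Since $\lambda\to1$ uniformly, the bottom block is within $\varepsilon$ of $X/\sqrt n$, where $X$ is standard Gaussian and independent of $V$. By rotation invariance, the law of the singular values of
$$
\begin{pmatrix}O\\X/\sqrt n\end{pmatrix}
$$
does not depend on $O$. A normalized $p\times n$ Gaussian matrix is also within $\varepsilon$ of a matrix of this form, because $k=o(n)$. Its singular value bounds therefore transfer to our data matrix with error $O(\varepsilon)$. This proves (G6).

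*The scale.* By (E.1) and $\gamma_n=o(n)$, we have $\mathcal E+\tau=O(1)$. For $i\le k$, the $i$th coordinate of $\hat r_1$ has fourth moment $N-o(1)$. Hence
$$
\Lambda=n^{-2}\|\mathrm E\hat r_1^{\otimes4}\|_F^2\gtrsim kN^2/n^2\asymp n^\theta .
$$
Splitting $r_1^\top r_2$ into its two blocks gives $\Lambda\le8kN^2/n^2+O(1)$. Thus $\Theta\asymp n^\theta$, and the three parts of Theorem 3.1 prove (b). ∎
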